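# Hardness of White-Box Reconstruction of Lipschitz Functions, with Applications to Data Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *Lipschitz filter* gives query access to a Lipschitz function $g$ that equals its input $f$ whenever $f$ is Lipschitz. Jha and Raskhodnikova introduced these filters so that a data curator can run an untrusted program without checking its sensitivity, an NP-hard task. The known exponential lower bounds treat $f$ as an oracle, although the curator holds the program. We ask whether a filter gains from reading it.

For functions $f:\{0,1\}^d\to\mathbb Z$ given by circuits, we prove that a polynomial-time filter exists if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$. For every fixed $\gamma\in(0,1)$, this remains true when $g$ need only be $d^{1-\gamma}$-Lipschitz and within $d^{1-\gamma}$ of a Lipschitz input. The exponent is optimal, since two evaluations of $f$ achieve Lipschitz constant $2d$. Under the randomized Exponential Time Hypothesis, exact filters need time $2^{\Omega(d)}$. Our reductions are randomized, and we show that no deterministic Turing reduction proves NP-hardness of filtering unless $\mathrm P=\mathrm{NP}$.

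We give two applications. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time mechanism is $(d^{-\gamma},d^{-\gamma})$-differentially private for all circuits and has error at most $d^{1-\gamma}$ on Lipschitz ones. Assuming promise-BPP equals promise-P, a programming language capturing exactly the polynomial-time Lipschitz functions exists if and only if a p-optimal propositional proof system does.

## 1 Introduction

A function $f:\{0,1\}^d\to\mathbb R$ is *$K$-Lipschitz* if flipping one input bit changes its value by at most $K$. It is *Lipschitz* if this holds with $K=1$. The value of a Lipschitz function on a sensitive database can be released with differential privacy by adding a small amount of noise [5]. When the function is a program written by an untrusted client, the curator has to establish the Lipschitz property herself.

Jha and Raskhodnikova [8] observed that checking the property is NP-hard for circuits, and proposed to *enforce* it instead. Their *local filter* answers a query $x$ with $g(x)$, where $g$ is always Lipschitz and equals $f$ if $f$ is Lipschitz. The filter never has to find out whether the client was honest. It accesses $f$ as an oracle, and on the hypercube this requires exponentially many lookups.

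In this application, however, $f$ is not an oracle, because the client has handed over its code. A filter could analyze the code, rewrite it, or monitor its execution. We call a filter with this access *white-box*, and ask:

> Is enforcing the Lipschitz property of a given program easier than checking it?

The hardness of checking does not settle this. The standard hard instance equals 2 on the satisfying assignments of a formula and 0 elsewhere, and a filter handles it by always answering 0. In general, a filter may do whatever it likes with a non-Lipschitz program, as long as the result is Lipschitz. Proposition 1.3 shows that this freedom defeats every deterministic reduction.

**Previous work on filters.** The filter of [8] makes $O((\log n+1)^d)$ lookups on $[n]^d$. The same paper proves a $2^{\Omega(d)}$ lower bound for nonadaptive filters on the hypercube, which Awasthi et al. [2] extended to adaptive filters with additive error. Lange et al. [9] gave $d^{O(r)}$-time filters for range $[0,r]$. They also proved a $(d/r)^{\Omega(r)}$ lower bound that allows the output to be non-Lipschitz with constant probability. Linder et al. [10] proved query lower bounds for arbitrary private mechanisms that evaluate untrusted functions. All these lower bounds count oracle calls, so they do not apply to an algorithm that sees the circuit.

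The closest computational result is due to Cummings and Durfee [4]. They show that it is NP-hard to compute their sensitivity-preprocessing function, or any function with the same sensitivity and approximation guarantees. Those guarantees restrict the output on non-Lipschitz inputs. We require no accuracy on such inputs.

### 1.1 Our Results and Techniques

A *program* is a Boolean circuit computing a function $P:\{0,1\}^d\to\mathbb Z$. A *$(K,\eta)$-filter* receives $P$ and gives access to a $K$-Lipschitz function that is within $\eta$ of $P$ whenever $P$ is Lipschitz. It may fail with probability $1/3$ (Definition 2.1). We call a $(1,0)$-filter *exact*.

**Filters with slack.** Clipping $P(x)$ to $[P(0)-d,P(0)+d]$ gives a $(2d,0)$-filter, and always answering $P(0)$ gives a $(1,d)$-filter. Our main result, proved in Section 3, says that improving these by any power of $d$ is as hard as NP.

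**Theorem 1.1.** *Fix $\gamma\in(0,1)$. The following are equivalent:*

- *(a) $\mathrm{NP}\subseteq\mathrm{BPP}$;*
- *(b) there is a polynomial-time exact filter;*
- *(c) there is a polynomial-time $(d^{1-\gamma},d^{1-\gamma})$-filter.*

From an instance of an NP-complete problem, we build a program $P$ and a subspace $Z\subseteq\mathbb F_2^d$. If the instance is unsatisfiable, $P$ is Lipschitz. Otherwise, a solution determines a low-weight vector $w\in Z$ such that $P(z)$ and $P(z+w)$ are far apart for *every* $z\in Z$. The filter must then change half of the values on $Z$. A random point exposes this, and we can sample one without knowing $w$.

Such a construction contains a gap instance of the nearest codeword problem. Polynomial-factor NP-hardness for that problem was proved by OpenAI [13], and Song [19] reached the factor $d^{1-\gamma}$. We do not claim this gap as new, and we take from [13] the idea of encoding a witness by tables of polynomial evaluations subject to power-sum constraints.

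A gap is not enough for our purpose. The natural Lipschitz function attached to it is the distance to a code, and we have no small circuit for that function. We need a circuit that is exactly Lipschitz on the *whole* hypercube in the unsatisfiable case. Two ingredients provide it. The first is a code that is efficiently decodable whenever the instance is unsatisfiable. The second is the *locator score*, a computable Lipschitz measure of closeness to a codeword that drops to zero before the decoder can fail.

These ingredients use classical tools: the substitution $\alpha\mapsto(\alpha,\alpha^h,\alpha^{h^2},\dots)$ of Parvaresh and Vardy [14], error locators [11, 20], and footprints of multidimensional recurrences [17]. The proof is self-contained.

**Exact filters.** An exact filter can run in time $2^d\,\mathrm{poly}(|P|)$ by inspecting every edge. Section 4.1 shows that exponential time is needed.

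**Theorem 1.2.** *Under the randomized Exponential Time Hypothesis, there is a constant $a>0$ such that no exact filter runs in time $2^{ad}\,\mathrm{poly}(|P|)$.*

Both reductions use randomness. Section 4.2 explains why.

**Proposition 1.3.** *Suppose a deterministic polynomial-time oracle algorithm decides a language $\mathcal L$ whenever its oracle is a deterministic exact filter. Then $\mathcal L\in\mathrm P$.*

### 1.2 Applications

**Data Privacy.** The hardness extends to mechanisms that do not use a filter.

**Theorem 1.4.** *Fix $\gamma\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm $\mathcal M$ has both of the following properties.*

1. *For every program $P$ on $\{0,1\}^d$, the mechanism $\mathcal M(P,\cdot)$ is $(d^{-\gamma},d^{-\gamma})$-differentially private.*
2. *For every Lipschitz $P$ and every $x$, we have $|\mathcal M(P,x)-P(x)|\le d^{1-\gamma}$ with probability at least $2/3$.*

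At this privacy level, a trusted Lipschitz program can be released with error $O(d^\gamma)$, while ignoring the database gives error at most $d$. The theorem needs a polynomially small privacy parameter $\epsilon$. For constant $\epsilon$, the mechanism of [9] achieves logarithmic error in quasipolynomial time.

**Program Analysis.** Systems such as PINQ [12] and Fuzz [15] restrict the client to a language in which sensitivity is controlled by construction. Could such a language express every efficient Lipschitz function? Call it *complete* if it expresses exactly the polynomial-time Lipschitz functions (Definition 5.1).

**Theorem 1.5.** *If a p-optimal propositional proof system exists, then a complete language exists. The converse holds if promise-BPP equals promise-P.*

Both theorems are proved in Section 5.

## 2 Preliminaries

We identify $\{0,1\}^d$ with $\mathbb F_2^d$, and write $|x|$ for Hamming weight and $\mathrm{dist}$ for Hamming distance. The description length of a program is $|P|\ge d$.

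**Definition 2.1 (White-box filter).** A *$(K,\eta)$-filter*, where $K$ and $\eta$ may depend on $d$, is an algorithm $\mathcal A$ that takes a program $P$, a point $x$ and a random seed $\rho$, and outputs a rational number. For every $P$, with probability at least $2/3$ over $\rho$, the function $g=\mathcal A(P,\cdot,\rho)$ satisfies both conditions:

1. $g$ is $K$-Lipschitz;
2. if $P$ is Lipschitz, then $|g(x)-P(x)|\le\eta$ for all $x$.

Every local filter in the sense of [8] is an exact white-box filter. As in [9], we use filters to test under a chosen distribution.

**Claim 2.2.** *Suppose we are given a program $P$ and a sampler for a distribution $\mathcal D$, with the promise that one of the following holds:*

- *$P$ is Lipschitz;*
- *every $K$-Lipschitz $g$ satisfies $\Pr_{x\sim\mathcal D}[|g(x)-P(x)|>\eta]\ge1/2$.*

*Then $O(1)$ samples, evaluations of $P$ and calls to a $(K,\eta)$-filter distinguish the two cases with bounded error.*

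*Proof.* Draw one seed and ten samples. Accept if the filter is within $\eta$ of $P$ on all ten. The acceptance probability is at least $2/3$ in the first case and at most $1/3+2^{-10}$ in the second. Repeat a constant number of times. □

**Linear recurrences.** A polynomial $G=\sum_aG_aY^a$ acts on a sequence of vectors $e=(e_0,e_1,\dots)$ by
$$(G\cdot e)_t=\sum_aG_ae_{t+a}.$$
If $e$ ends at index $J$, then $G\cdot e$ ends at index $J-\deg G$. We say that $G$ *kills* $e$ if $G\cdot e=0$.

A finite sequence killed by a monic $G$ extends to an infinite sequence killed by $G$. An infinite sequence killed by a monic $G$ is zero if its first $\deg G$ terms are zero.

## 3 Filters with Slack

We reduce from satisfiability of quadratic equations over $\mathbb F_2$, which is NP-complete [1]. With the convention $\sigma_0=1$, an instance $\varphi$ in variables $\sigma_1,\dots,\sigma_n$ consists of equations
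$$\sum_{0\le i,j\le n}\varphi^{(r)}_{ij}\sigma_i\sigma_j=0.$$
By adding unused variables, we may assume that $n$ exceeds any given constant.

**Lemma 3.1 (Main).** *For every $\gamma\in(0,1)$, a deterministic polynomial-time algorithm maps $\varphi$ to a program $P$ on $\{0,1\}^d$ with $d\ge n$, a basis of a subspace $Z\subseteq\mathbb F_2^d$, and an integer $R\ge d^{1-\gamma}$, such that:*

1. *if $\varphi$ is unsatisfiable, then $P$ is Lipschitz;*
2. *if $\varphi$ is satisfiable, then some $w\in Z$ with $|w|\le d^\gamma$ satisfies $|P(z+w)-P(z)|=R$ for all $z\in Z$.*

*Proof of Theorem 1.1.* Assume (a). Deciding whether $P$ is Lipschitz is in coNP, hence in BPP. Run this test with coins $\rho$, and output $P(x)$ if it accepts and 0 otherwise. This proves (b), which implies (c).

Assume (c), and apply Lemma 3.1 with $\gamma/3$. Suppose $\varphi$ is satisfiable and $g$ is $d^{1-\gamma}$-Lipschitz. If $g$ were within $d^{1-\gamma}$ of $P$ at both $z$ and $z+w$, for some $z\in Z$, we would have
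$$d^{1-\gamma/3}\le R\le d^{1-2\gamma/3}+2d^{1-\gamma},$$
which is false for large $d$. So $g$ is more than $d^{1-\gamma}$ away from $P$ on at least half of $Z$. Claim 2.2, with $\mathcal D$ uniform on $Z$, now decides satisfiability. □

The rest of the section proves Lemma 3.1. Fix
$$c=\lceil2/\gamma\rceil,\qquad h=n^c,\qquad R=\lfloor h^c/9\rfloor,\qquad J=8R,\qquad I=\{0,\dots,n\}^2.$$
Let $q$ be the least power of 2 greater than $3chn$. Let $\mathbb F=\mathbb F_q(\theta)$ be an extension of $\mathbb F_q$ of degree $n$. It can be constructed in deterministic polynomial time [18]. We write $\overline{\mathbb F}$ for its algebraic closure. Square roots in these fields are unique and additive, and we apply them to vectors coordinatewise.

### 3.1 A code that is decodable when $\varphi$ is unsatisfiable

We first express $\varphi$ as an eigenvector problem. Consider the following equations in a vector $v=(v_{ij})_{(i,j)\in I}$ and a scalar $\alpha$:
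$$v_{ij}=v_{ji}\ \ (\text{all }i,j),\qquad \sum_{i,j}\varphi^{(r)}_{ij}v_{ij}=0\ \ (\text{all }r),\qquad \sum_{j=1}^n\theta^{j-1}v_{ij}=\alpha v_{i0}\ \ (\text{all }i).$$
Write them together as $Av=\alpha Bv$, where $A$ and $B$ are matrices over $\mathbb F$.

**Claim 3.2.** *If $\varphi$ is satisfiable, then $Av=\alpha Bv$ has a solution with $\alpha\in\mathbb F$, $v\in\{0,1\}^I$ and $v_{00}=1$. Otherwise, it has no solution with $\alpha\in\overline{\mathbb F}$ and nonzero $v\in\{0,1\}^I$.*

*Proof.* Given a satisfying assignment $\sigma$, take $v_{ij}=\sigma_i\sigma_j$ and $\alpha=\sum_{j\ge1}\theta^{j-1}\sigma_j$.

Conversely, take a solution with nonzero $v\in\{0,1\}^I$. The elements $1,\theta,\dots,\theta^{n-1}$ are linearly independent over $\mathbb F_2$. Hence each row of $v$ with $v_{i0}=0$ vanishes, and all rows with $v_{i0}=1$ equal one vector $\sigma$ with $\sigma_0=1$. That is, $v_{ij}=v_{i0}\sigma_j$.

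Some $v_{i0}$ equals 1. By symmetry, row 0 is nonzero, so it equals $\sigma$. Then $v_{i0}=v_{0i}=\sigma_i$ for all $i$. Thus $v_{ij}=\sigma_i\sigma_j$, and $\sigma$ satisfies $\varphi$. □

**Definition 3.3 (The code).** The *syndrome* of a sequence $e$ of vectors indexed by $I$ is the sequence
$$S(e)_t=\big(Ae_t-Be_{t+1},\ \ e_t-\sqrt{e_{2t}}\big).$$
A *word* is a sequence $(e_0,\dots,e_J)$ in $\mathbb F^I$, and its syndrome consists of the terms $0\le t<4R$. The code $\mathcal C$ is the set of words with zero syndrome.

The map $S$ and the code $\mathcal C$ are $\mathbb F_2$-linear. Every $\nu\in\mathcal C$ has $\nu_0=\sqrt{\nu_0}$, so $\nu_0\in\{0,1\}^I$. Let $b(\nu)$ be the $(0,0)$ coordinate of $\nu_0$. For geometric sequences,
$$e_t=\alpha^tv\quad\Longrightarrow\quad S(e)_t=\alpha^t\,(Av-\alpha Bv,\ v-\sqrt v), \tag{1}$$
where $0^0=1$.

For an infinite sequence $e$, put $e'_t=\sqrt{e_{2t}}$. In characteristic 2, we have $((G\cdot e')_t)^2=(G^2\cdot e)_{2t}$ coordinatewise. Therefore,
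$$\text{if }G^2\text{ kills }e,\text{ then }G\text{ kills }e'. \tag{2}$$
In particular, every polynomial that kills $e$ kills $S(e)$. When $\varphi$ is unsatisfiable, the converse holds for recurrent sequences.

**Lemma 3.4.** *Let $\varphi$ be unsatisfiable, and let $e$ be an infinite sequence killed by some nonzero polynomial. Then every polynomial $H$ that kills $S(e)$ kills $e$.*

*Proof.* Work over $\overline{\mathbb F}$. The sequences killed by nonzero polynomials form a torsion $\overline{\mathbb F}[Y]$-module. It is the direct sum of its $\alpha$-parts, where the $\alpha$-part consists of the sequences killed by a power of $Y-\alpha$. The map $S$ is additive and, by (2), sends $\alpha$-parts into $\alpha$-parts. So $H$ kills the syndrome of each component of $e$.

We may therefore assume that $e$ has minimal polynomial $(Y-\alpha)^\mu$ with $\mu\ge1$. We show that this polynomial divides $H$.

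If $\mu\ge2$, then $2(\mu-1)\ge\mu$, so $(Y-\alpha)^{\mu-1}$ kills $e'$ by (2). It does not kill $e$. Hence $e-e'$ has minimal polynomial $(Y-\alpha)^\mu$. Since $e-e'$ is the second component of $S(e)$, this polynomial divides $H$.

If $\mu=1$, then $e_t=\alpha^tv$ with $v\ne0$. The equation $v=\sqrt v$ holds only for $v\in\{0,1\}^I$. By (1) and Claim 3.2, $S(e)$ is nonzero, and its minimal polynomial is $Y-\alpha$. Again this divides $H$. □

Call a word *short* if it is killed by a monic polynomial of degree less than $2R$.

**Lemma 3.5 (Decoding).** *There is a polynomial-time algorithm with the following property. If $\varphi$ is unsatisfiable, $\nu\in\mathcal C$ and $\hat\nu-\nu$ is short, then on input $\hat\nu$ the algorithm outputs $\nu$.*

*Proof.* We first prove a finite version of Lemma 3.4:

$(*)$ If $e$ is short and a monic $H$ of degree less than $2R$ kills $S(e)$, then $H$ kills $e$.

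Let $G$ witness that $e$ is short, and extend $e$ to an infinite sequence killed by $G$. The infinite sequence $H\cdot S(e)$ is killed by $G$. Its first $4R-\deg H>\deg G$ terms vanish, so it is zero. Lemma 3.4 gives $(*)$.

The algorithm has two steps. It reports failure if either has no solution.

1. Find a monic $H$ of degree less than $2R$ that kills $S(\hat\nu)$.
2. Find $\nu'\in\mathcal C$ with $H\cdot(\hat\nu-\nu')=0$, and output it.

Step 1 is a linear system for each candidate degree. Step 2 is a linear system over $\mathbb F_2$.

Let $e=\hat\nu-\nu$, so that $S(\hat\nu)=S(e)$. The polynomial witnessing that $e$ is short solves Step 1. Whichever $H$ is found, $(*)$ shows that it kills $e$, so $\nu$ solves Step 2. For any solution $\nu'$, the word $\nu-\nu'$ is killed by $H$ and has zero syndrome. Applying $(*)$ to this word and the constant polynomial 1 gives $\nu'=\nu$. □

### 3.2 The locator score

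Next we re-encode words so that a geometric sequence is described by polynomials of low degree.

The *weight* of a monomial $u=Y_1^{u_1}\cdots Y_c^{u_c}$ is $\omega(u)=\sum_lu_lh^{l-1}$. Let $\mathcal U$ be the set of monomials with weight at most $J$ and all exponents less than $3h$. Its size is at most $(3h)^c$, which is polynomial in $n$. A *multiplier* is a monomial with all exponents less than $2h$.

For $a\le J<h^c$, let $M_a$ be the monomial whose exponents are the base-$h$ digits of $a$. Then $\omega(M_a)=a$, and every product $M_aM_t$ is a multiplier. For $G=\sum_aG_aY^a$ of degree at most $J$, put $\tilde G=\sum_aG_aM_a$.

An *array* is a map $\mathcal U\to\mathbb F^I$, extended linearly to the span of $\mathcal U$. We use two special kinds:

- the *lift* of a word $\nu$ is the array $\mathrm{lift}(\nu)(u)=\nu_{\omega(u)}$;
- a *point array* is an array $u\mapsto u(y)\,v$, where $y\in\mathbb F^c$ and $v\in\mathbb F^I$.

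If $u$ is a multiplier with $\omega(u)\le J-\deg G$, then all monomials of $\tilde Gu$ lie in $\mathcal U$, and
$$\mathrm{lift}(\nu)(\tilde Gu)=(G\cdot\nu)_{\omega(u)}. \tag{3}$$

**Definition 3.6 (Locator score).** A monic $G\in\mathbb F[Y]$ of degree $a<R$ is a *locator* for an array $E$ if $E(\tilde Gu)=0$ for every multiplier $u$ with $\omega(u)\le J-a$. The *locator score* $N(E)$ is the number of degrees $a\in\{0,\dots,R-1\}$ in which $E$ has a locator.

The score is computable by solving $R$ linear systems, and $N(0)=R$.

**Lemma 3.7.** *Adding a point array changes the locator score by at most 1.*

*Proof.* Let $\pi$ be a point array at $y$. Choose one locator $G^{(a)}$ of $E$ in each of the $N(E)$ available degrees. Any locator $G$ of $E$ with $\tilde G(y)=0$ is also a locator of $E+\pi$.

If some chosen locator has $\tilde G^{(a)}(y)\ne0$, let $a_0$ be the least such degree. For each available $a>a_0$, subtract a scalar multiple of $G^{(a_0)}$ from $G^{(a)}$ to obtain $G$ with $\tilde G(y)=0$. This $G$ is monic of degree $a$. It is still a locator of $E$, because every multiplier tested in degree $a$ is also tested in degree $a_0$.

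Only the degree $a_0$ can be lost, so $N(E+\pi)\ge N(E)-1$. The other inequality follows by symmetry. □

A positive score is enough to bring us within reach of Lemma 3.5.

**Lemma 3.8.** *There is a polynomial-time algorithm that takes an array $X$ and either fails or outputs a word $\hat\nu$. For every word $\nu$ with $N(X-\mathrm{lift}(\nu))>0$, the algorithm succeeds and $\hat\nu-\nu$ is short.*

*Proof.* For each $a<R$, search for a monic $G$ of degree $a$ and vectors $\psi_0,\dots,\psi_{J-a}$ such that
$$X(\tilde Gu)=\psi_{\omega(u)}\quad\text{for all multipliers }u\text{ with }\omega(u)\le J-a. \tag{4}$$
This is a linear system. Take the first solution found. Output the word $\hat\nu$ whose first $a$ terms are zero and that satisfies $G\cdot\hat\nu=\psi$.

Suppose that $E=X-\mathrm{lift}(\nu)$ has a locator $H$, of degree $a'<R$. By (3), the pair $(H,H\cdot\nu)$ solves (4), so the algorithm succeeds. For the solution it finds, (3) and (4) give
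$$E(\tilde Gu)=\big(G\cdot(\hat\nu-\nu)\big)_{\omega(u)}$$
for all multipliers $u$ of weight at most $J-a$.

Fix $t\le J-a-a'$, and evaluate $E(\tilde G\tilde HM_t)$ in two ways. Expanding $\tilde HM_t$ into multipliers of weight at most $J-a$ gives $\big(HG\cdot(\hat\nu-\nu)\big)_t$. Expanding $\tilde GM_t$ into multipliers of weight at most $J-a'$ gives 0, because $H$ is a locator. Hence $HG$ kills $\hat\nu-\nu$, and $\deg(HG)<2R$. □

### 3.3 The hard program

*Proof of Lemma 3.1.* Index the coordinates of the hypercube by triples $(k,p,y)\in I\times\mathbb F_q\times\mathbb F_q^c$, so that $d=|I|\,q^{c+1}$.

For $p\in\mathbb F_q$, let $\lambda_p=\prod_{p'\ne p}(\theta-p')/(p-p')$. By Lagrange interpolation, every univariate polynomial $F$ of degree less than $q$ satisfies
$$F(\theta)=\sum_{p\in\mathbb F_q}\lambda_pF(p). \tag{5}$$
Let $\mathbf 1_k\in\mathbb F^I$ be the $k$th unit vector. To each $z\in\{0,1\}^d$ associate the array
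$$\mathrm{arr}(z)(u)=\sum_{(k,p,y):\ z_{k,p,y}=1}\lambda_p\,u(y)\,\mathbf 1_k .$$
This map is $\mathbb F_2$-linear, and flipping one bit of $z$ adds a point array.

Let $Z$ be the set of all $z$ such that $\mathrm{arr}(z)=\mathrm{lift}(\nu)$ for some $\nu\in\mathcal C$. This codeword, denoted $\nu(z)$, is determined by $\nu(z)_t=\mathrm{arr}(z)(M_t)$. Thus $Z$ is a subspace given by polynomially many explicit linear equations, and $z\mapsto b(\nu(z))$ is linear on $Z$.

The program is the following.

```
P(z)
1  If z is in Z, output R if b(ν(z)) = 1, and 0 otherwise.
2  Run the algorithm of Lemma 3.8 on arr(z), and then the
   algorithm of Lemma 3.5 on its output.
3  If this yields a codeword ν with b(ν) = 1, output N(arr(z) − lift(ν)).
4  Otherwise, output 0.
```

All steps take polynomial time, whether or not $\varphi$ is satisfiable. So a circuit for $P$ can be built in polynomial time.

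*Unsatisfiable case.* Define
$$f(z)=\max_{\nu\in\mathcal C:\ b(\nu)=1}N\big(\mathrm{arr}(z)-\mathrm{lift}(\nu)\big),$$
where an empty maximum is 0. By Lemma 3.7, $f$ is a maximum of Lipschitz functions, so it is Lipschitz. We show that $P=f$.

By Lemmas 3.8 and 3.5, if a codeword $\nu$ has $N(\mathrm{arr}(z)-\mathrm{lift}(\nu))>0$, then Line 2 returns $\nu$. In particular, at most one codeword has a positive score at $z$.

If $z\in Z$, this codeword is $\nu(z)$ and its score is $R$, so Line 1 outputs $f(z)$. If $z\notin Z$ and $f(z)>0$, then Line 2 finds the maximizing codeword, and Line 3 outputs $f(z)$. If $z\notin Z$ and $f(z)=0$, then Lines 3 and 4 can only output 0.

*Satisfiable case.* Take $\alpha$ and $v$ from Claim 3.2. By (1), the word $\nu_t=\alpha^tv$ lies in $\mathcal C$, and $b(\nu)=1$.

For $l=1,\dots,c$, choose a polynomial $Q_l$ over $\mathbb F_q$ of degree less than $n$ with $Q_l(\theta)=\alpha^{h^{l-1}}$. Write $Q=(Q_1,\dots,Q_c)$. Let $w$ have ones exactly at the triples $(k,p,Q(p))$ with $v_k=1$ and $p\in\mathbb F_q$.

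For $u\in\mathcal U$, the univariate polynomial $u\circ Q$ has degree at most $3chn<q$. By (5),
$$\mathrm{arr}(w)(u)=\sum_p\lambda_p\,u(Q(p))\,v=u(Q(\theta))\,v=\alpha^{\omega(u)}v.$$
Hence $w\in Z$, $b(\nu(w))=1$ and $|w|\le|I|\,q$. By Line 1, adding $w$ to any $z\in Z$ switches the value of $P$ between 0 and $R$.

*Parameters.* We have $q=\Theta(n^{c+1})$, and therefore
$$d=\Theta\big(n^{c^2+2c+3}\big),\qquad R=\Theta\big(n^{c^2}\big),\qquad |w|=O\big(n^{c+3}\big).$$
Since $(2c+3)/(c^2+2c+3)<2/c\le\gamma$, both $d/R$ and $|w|$ are at most $d^\gamma$ for large $n$. □

## 4 Exact Filters

### 4.1 An exponential lower bound

Lemma 3.1 increases the dimension polynomially. For exact filters, a different construction keeps it linear. It places pairs of opposite bumps, as in the oracle lower bound of [9], at centers that a circuit can find. We use two known facts.

- The randomized Exponential Time Hypothesis and the sparsification lemma [7] give a constant $s>0$ such that 3SAT, with $n$ variables and $m$ clauses on three distinct variables each, has no bounded-error algorithm running in time $2^{s(n+m)}\mathrm{poly}(n+m)$.
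- There are binary codes of constant rate that can be constructed, encoded, and list decoded from a $1/3$ fraction of errors in polynomial time [6].

*Proof of Theorem 1.2.* Given a 3CNF formula, take such a code $E:\{0,1\}^n\to\{0,1\}^L$ with $L$ even and $20(n+m)\le L=O(n+m)$. The length can be arranged by padding messages and writing each codeword twice.

For each clause $C$ and assignments $u,v$, define two vectors in $\{0,1\}^8$, indexed by $\{0,1\}^3$. The vector $\xi_C(u)$ is the indicator of the single string $u|_C$. The vector $\zeta_C(v)$ is the indicator of the seven strings $t$ for which $t\oplus v|_C$ satisfies $C$. Their distance is 6 if $u\oplus v$ satisfies $C$, and 8 otherwise.

In dimension $d=2L+8m$, define
$$x(u)=\big(E(u),E(u),(\xi_C(u))_C\big),\qquad y(v)=\big(E(v),\overline{E(v)},(\zeta_C(v))_C\big),$$
where the bar denotes complementation. The first two blocks always contribute exactly $L$ to the distance between these points. With $r=L/2+3m+1$, we get
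$$\mathrm{dist}(x(u),y(v))=2r-2+2\cdot\#\{\text{clauses falsified by }u\oplus v\}. \tag{6}$$

Let $P=P_+-P_-$, where
$$P_+(z)=\max\Big\{0,\ r-\min_u\mathrm{dist}(z,x(u))\Big\},\qquad P_-(z)=\max\Big\{0,\ r-\min_v\mathrm{dist}(z,y(v))\Big\}.$$
If $\mathrm{dist}(z,x(u))<r$, then one of the first two blocks of $z$ is within $r/2\le L/3$ of $E(u)$. List decoding both blocks therefore computes $P_+$ in polynomial time. The same works for $P_-$ after complementing the second block. By (6), $P(x(u))=r$ and $P(y(v))=-r$.

Suppose the formula is unsatisfiable. By (6), the supports of $P_+$ and $P_-$ are at distance at least $2r-2(r-1)=2$. On every edge, one of these two Lipschitz functions vanishes at both endpoints. So $P$ is Lipschitz.

Suppose $\sigma$ satisfies the formula. For every $u$, the points $x(u)$ and $y(u\oplus\sigma)$ are at distance $2r-2$, while their values differ by $2r$. Any Lipschitz function differs from $P$ on at least one of them.

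Apply Claim 2.2 to the distribution that picks a uniform $u$ and outputs $x(u)$ or $y(u)$ with equal probability. Since $d=O(n+m)$, a filter running in time $2^{ad}\mathrm{poly}(|P|)$ contradicts the hypothesis when $a$ is small enough. □

### 4.2 Why the reductions are randomized

*Proof of Proposition 1.3.* We run the oracle algorithm and answer its queries ourselves. For each program $P$, we keep a Lipschitz partial function $g_P$ that records the answers given so far.

On a query $(P,x)$, intersect the intervals
$$[\,g_P(y)-\mathrm{dist}(x,y),\ g_P(y)+\mathrm{dist}(x,y)\,]$$
over all previously answered points $y$. The intervals meet pairwise by the triangle inequality, so their intersection is nonempty. Answer with its point closest to $P(x)$. This takes polynomial time and keeps $g_P$ Lipschitz.

If $P$ is Lipschitz, then by induction every answer equals $P(x)$. Otherwise, the same rule extends $g_P$ to a Lipschitz function on the whole hypercube. Thus the transcript agrees with some deterministic exact filter, and the algorithm's answer is correct. □

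A randomized reduction escapes this argument because the filter is fixed before the sample is drawn.

## 5 Applications

### 5.1 Releasing the value of an untrusted program

A database is a point $x\in\{0,1\}^d$. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if
$$\Pr[\mathcal M(x)\in W]\le e^\epsilon\Pr[\mathcal M(y)\in W]+\delta$$
for all neighbors $x,y$ and all sets $W$ of outputs. This implies that the two output distributions are within total variation distance $\epsilon+\delta$.

*Proof of Theorem 1.4.* Apply Lemma 3.1 with $\gamma/2$. Sample $z$ uniformly from $Z$, and accept if $|\mathcal M(P,z)-P(z)|\le d^{1-\gamma}$. If $\varphi$ is unsatisfiable, then $P$ is Lipschitz, and we accept with probability at least $2/3$.

Suppose $\varphi$ is satisfiable. Following a shortest path from $z$ to $z+w$ shows that $\mathcal M(P,z)$ and $\mathcal M(P,z+w)$ are within total variation distance $2d^{-\gamma}|w|\le2d^{-\gamma/2}$. The accepting intervals for $z$ and $z+w$ are disjoint, since $R>2d^{1-\gamma}$ for large $d$. So the two acceptance probabilities sum to at most $1+2d^{-\gamma/2}$.

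Averaging over $z$, we accept with probability at most $1/2+d^{-\gamma/2}$. Repetition decides satisfiability with bounded error. □

### 5.2 Languages for Lipschitz functions

A *clocked* machine is a Turing machine equipped with an explicit polynomial time bound. We consider integer-valued functions $f(a,x)$ of a public string $a$ and a database $x\in\{0,1\}^*$. Such a function is *Lipschitz* if $f(a,\cdot)$ is Lipschitz on $\{0,1\}^d$ for all $a$ and $d$.

**Definition 5.1.** A *complete language* is a computable enumeration of clocked machines that compute exactly the polynomial-time Lipschitz functions.

A propositional proof system is *p-optimal* if proofs in any other system can be translated into it in polynomial time. Call a set of tautologies *easy* if it is in P. Sadowski [16] proved that a p-optimal system exists if and only if some computable enumeration of clocked machines decides exactly the easy sets of tautologies. We use this characterization as Chen and Flum [3] do for logics capturing polynomial time.

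*Proof of Theorem 1.5.* Suppose that $D_1,D_2,\dots$ decide exactly the easy sets. For a clocked machine $T$, let $\tau(T,a,d)$ be a Cook–Levin formula that is a tautology exactly when $T(a,\cdot)$ is Lipschitz on $\{0,1\}^d$. Choose the encoding so that $a$ and $1^d$ can be read from the formula.

For each pair $(i,T)$, list the following machine. On input $a$ and $x\in\{0,1\}^d$, it outputs $T(a,x)$ if $D_i$ accepts $\tau(T,a,d)$, and 0 otherwise. Every listed machine is Lipschitz. If $T$ is Lipschitz, then its formulas $\tau(T,a,d)$ form an easy set, so some listed machine agrees with $T$.

Conversely, suppose a complete language exists. Given a formula $\tau$, construct a quadratic system that is unsatisfiable exactly when $\tau$ is a tautology. Apply Lemma 3.1 with $\gamma=1/3$ to obtain $P_\tau$ and $Z_\tau$.

For each machine $T$ of the language, define a test $D_T$. It estimates
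$$\Pr_{z\in Z_\tau}[\,T(\tau,z)=P_\tau(z)\,]$$
to within $1/10$, and accepts $\tau$ if the estimate exceeds $3/4$. If promise-BPP equals promise-P, then $D_T$ is a deterministic clocked machine, computable from $T$. When $\tau$ is not a tautology, the probability is at most $1/2$, because $T$ is Lipschitz and $R>|w|$. So $D_T$ accepts only tautologies.

Now let $W$ be an easy set. Define $f(\tau,x)=P_\tau(x)$ if $\tau\in W$ and $x$ has the input length of $P_\tau$, and $f(\tau,x)=0$ otherwise. This function is Lipschitz and computable in polynomial time. Hence some listed $T$ computes it, and $D_T$ accepts all of $W$. Intersecting each $D_T$ with each clocked decision machine therefore enumerates exactly the easy sets. □
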